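\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{cond}{Condition}[section]
\newtheorem{ex}[cond]{Example}
\theoremstyle{plain}
\newtheorem{prop}[cond]{Proposition}
\newtheorem{theo}[cond]{Theorem}
\newtheorem{cor}[cond]{Corollary}
\newtheorem{lem}[cond]{Lemma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hell}{\mathscr{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}

\title{Optimal Coverage of Predictive Regions\\
for Peaks and Excesses Over a Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
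\begin{document}
\maketitle

\begin{abstract}
A predictive region for a future peak over an extreme quantile is reliable
when its coverage probability, given the data, is close to the nominal level.
We determine how close it can be, in a local minimax sense, for regions made
of at most $m$ intervals. We assume a second order von Mises-type bound, an
extreme value index $\gamma>-1/2$ and, when $\gamma\le0$, mild growth
restrictions. Let $d_n$ be the standard error of the estimated quantile in
units of the local scale. The optimal coverage error is of order
$\min(1,d_n/m)$, whereas the available guarantees are slower than
$\sqrt{d_n}$. When the bias is negligible we find the exact minimax
probability of meeting a given tolerance, for arbitrary $m$ if $\gamma\ge0$,
and for fixed $m$ and $d_n\to0$ if $\gamma<0$. Excesses behave differently.
For $\gamma>0$ and a negative second order parameter, and at levels where the
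local scale is consistently estimated, we obtain their optimal rate for each
fixed $m$. Every additional interval improves it, until the error of the
generalised Pareto approximation is reached.
\end{abstract}

{\it Keywords:} Conditional coverage, Exceedances, Generalised Pareto,
Markov moment problem, Minimax lower bound, Predictive region.

\section{Introduction}

Protection against rare events requires a statement of how large an
observation may be once it has crossed a very high level. Such a statement
usually takes the form of a predictive region with nominal probability
$1-\alpha$. The region is computed once and then applied to future events, so
its quality depends on its actual probability given the sample at hand.

Padoan and Rizzelli (2023b) study this question for the Peaks Over a
Threshold method. They fit a Generalised Pareto (GP) distribution to the $k$
largest of $n$ observations and predict a peak over the unknown quantile
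$Q(p)$ with exceedance probability $p$. Let $d_n$ denote the standard error
of the estimate of $Q(p)$, in units of the scale of the peak. Their bound on
the coverage error, in the sharper form of Padoan and Rizzelli (2025,
Corollary 3.6), is slightly slower than $\sqrt{d_n}$ and requires $d_n\to0$.
It is derived from a Hellinger bound and applies to regions of any shape.

To ask how far this can be improved, one has to restrict the shape. A set
containing a fraction $1-\alpha$ of every cell of a fine enough grid has
nearly the nominal coverage under any given density. We therefore consider
unions of at most $m$ intervals, and our answer has three parts. First, for
peaks and $\gamma>-1/2$, a tolerance $\eps$ can be met with probability
tending to one if and only if $m\eps/d_n\to\infty$. In particular, reliable
prediction remains possible when $d_n\to\infty$, exactly when $d_n=o(m)$.
Second, if $\gamma\ge0$ and the bias is negligible, the best achievable
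probability of meeting the tolerance is asymptotically
\[
2\Phi\Big(\frac{m}{d_n}\Big\{\artanh\frac{\eps}{\alpha}
+\artanh\frac{\eps}{1-\alpha}\Big\}\Big)-1,
\]
where $\Phi$ is the standard normal distribution function. A different
explicit constant applies when $\gamma<0$, $m$ is fixed and $d_n\to0$.
Third, for the excess over $Q(p)$ in a heavy-tailed model with negative second
order parameter, extra intervals change the rate itself. If
$\ell=\log\{k/(np)\}$ grows more slowly than every power of $k$, the optimal
errors with one, two and three intervals are of order $\ell^{-1}k^{-1/2}$,
$k^{-1}$ and $\ell^3k^{-3/2}$, plus the GP approximation error at $Q(p)$. All
these statements are local minimax ones with $p=o(k/n)$, and those for
$\gamma\le0$ need the growth restrictions in Condition \ref{cond:seq}.

Controlling the distribution of the coverage goes back to the tolerance
limits of Wilks (1941). Hall et al.\ (2002) study the unconditional coverage
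of prediction intervals for Pareto-type data. Minimax bounds are known for the
extreme value index (Hall and Welsh, 1984; Drees, 1998, 2001) and for high
quantiles (Novak, 2014). They do not bound the coverage error, because a
region can be insensitive to a poorly estimated parameter. Ohn (2026) bounds
coverage error and volume jointly in a regression setting. We know of no
published lower bound for the problem treated here. Our lower bound for peaks
turns a predictive region into a confidence set and compares its size with
its confidence level, in the spirit of Pratt (1961). The result for excesses
uses the Markov moment problem (Krein and Nudel'man, 1977, Ch.\ VII) to build
an approximate version of the similar regions of Neyman and Pearson.

Section \ref{sec:back} describes the model and gives a uniform GP
approximation. Section \ref{sec:main} states the results on peaks and
excesses, and Section \ref{sec:concl} discusses their scope. All proofs are
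in the supplementary material that follows.

\section{Background}\label{sec:back}

Let $X,X_1,\ldots,X_n$ be independent with distribution $F$. Put
$Q(p)=F^{\leftarrow}(1-p)$ and $T(u)=Q(e^{-u})$, so that $X$ is distributed
as $T(E)$ with $E$ standard exponential. Where $T'$ exists and is positive,
let $\psi=\log T'$. The scaling function $s=(1-F)/F'$ satisfies
$s(T(u))=e^{\psi(u)}$. We write $H_\gamma$ and
$h_\gamma(x)=(1+\gamma x)_+^{-1/\gamma-1}$, $x>0$, for the standard GP
distribution and density, which correspond to $\psi(u)=\gamma u$. The rate
function of the second order von Mises condition is
$A(e^u)=\psi'(u)-\gamma$.

Fix $\gamma>-1/2$ and a positive nonincreasing function $\bar A$ that tends
to zero and is regularly varying with index $\rho\le0$. Let $k=k_n$ satisfy
\begin{equation}\label{eq:k}
k\to\infty,\qquad k=o(n),\qquad \sqrt k\,\bar A(n/k)\to\lambda\in[0,\infty),
\end{equation}
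and put $u_n=\log\{n/(k+k^{2/3})\}$. For $M>0$, let $\cF_n(M)$ be the class
of distributions with the following property.

\begin{cond}\label{cond:class}
On $(u_n,\infty)$ the function $\psi$ exists and is Lipschitz, and
\begin{equation}\label{eq:SO}
|\psi'(u)-\gamma_F|\le\bar A(e^u)\quad\text{for almost all }u>u_n,
\end{equation}
for some $\gamma_F$ with $|\gamma_F-\gamma|\le M/\sqrt k$.
\end{cond}

A fixed distribution satisfying Condition 2.1 of Padoan and Rizzelli (2023b)
eventually belongs to such a class with $\bar A\sim|A|$, provided that
$\rho<0$ or $|A|$ decreases to zero. We need a uniform version of their
Hellinger approximation (see also Padoan and Rizzelli, 2023a), with an
additional bound on derivatives. Let $\hell^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

\begin{prop}\label{prop:approx}
Let $g$ range over a compact subset of $(-1/2,\infty)$. There are
$C,\zeta_0>0$ such that, if $\phi$ is Lipschitz on $[0,\infty)$ with
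$|\phi(0)|\le\zeta$ and $|\phi'-g|\le\zeta$ for some $\zeta\le\zeta_0$, then
the density $f$ of $\int_0^Ee^{\phi(y)}\dd y$ satisfies
\[
\hell(f,h_g)+\int_0^\infty|f'-h_g'|\le C\zeta .
\]
\end{prop}

Let $(\widehat\sigma,\hg)$ estimate the GP parameters from the $k$ excesses
over $X_{n-k,n}$, and put $\xi_1=\log\{\widehat\sigma/s(X_{n-k,n})\}$ and
$\xi_2=\hg-\gamma_F$. For the rates, any estimator with $\xi_1,\xi_2=
\OP(k^{-1/2})$ uniformly on $\cF_n(M)$ will do, such as that of Pickands
(1975). For the exact constants we take $\lambda=0$ and the Maximum Likelihood
(ML) estimator, for which, again uniformly,
\begin{equation}\label{eq:ML}
\sqrt k(\xi_1,\xi_2)\stackrel{d}{\to}N(0,\Sigma),\qquad
\Sigma=(1+\gamma)\begin{pmatrix}2&-1\\-1&1+\gamma\end{pmatrix};
\end{equation}
see Section \ref{sec:est}. The fitted quantile and scale at a level $p>0$ are
\[
\widehat Q(p)=X_{n-k,n}+\widehat\sigma\,\frac{(np/k)^{-\hg}-1}{\hg},
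\qquad \widehat s_p=\widehat\sigma\,(np/k)^{-\hg}.
\]

\section{Accuracy of predictive regions}\label{sec:main}

Fix $\alpha\in(0,1)$ and write $\beta=1-\alpha$ and
$\gamma_-=\min(\gamma,0)$. The level $p$, the number of intervals $m\ge1$ and
the tolerance $\eps>0$ may all depend on $n$. Put $\ell=\log\{k/(np)\}$. We
assume \eqref{eq:k} and the following condition throughout.

\begin{cond}\label{cond:seq}
We have $\ell\to\infty$ and $\sup_n\eps<\min(\alpha,\beta)$. If
$\gamma\le0$, then $\ell=o(\sqrt k)$. If $\gamma=0$, then also
$\log(1/\eps)=o(\sqrt k)$.
\end{cond}

This allows the extreme case in which $np$ has a positive limit, as well as
much smaller levels. The standard error of the ML quantile estimator, in
units of the scale at $Q(p)$, is to first order (cf.\ de Haan and Ferreira,
2006, Ch.\ 4)
\[
d_n=\frac1{\sqrt k}\times\begin{cases}
(1+\gamma)\,\ell/\gamma,&\gamma>0,\\
\ell^2/2,&\gamma=0,\\
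(1+\gamma)\sqrt{1+2\gamma}\;e^{-\gamma\ell}/\gamma^2,&\gamma<0.
\end{cases}
\]
This is a constant multiple of $w_\gamma(k/(np))/\sqrt k$ in the notation of
Padoan and Rizzelli (2023b). We do not assume that $d_n\to0$.

\subsection{Peaks}

An \emph{$m$-region} $\cP$ is a union of at most $m$ intervals, possibly
unbounded, whose end-points are measurable functions of the whole sample. Let
$G_F$ be the law of $X$ given $X>Q(p)$. The coverage given the data is the
random variable $G_F(\cP)$. We study
\[
\Pi_n(M)=\sup_{\cP}\ \inf_{F\in\cF_n(M)}
\Prob_F\big(|G_F(\cP)-\beta|\le\eps\big),
\]
where the supremum is over all $m$-regions.

\begin{theo}\label{theo:rate}
Assume $\gamma>-1/2$, \eqref{eq:k} and Condition \ref{cond:seq}.
\begin{enumerate}
\item[(i)] $\Pi_n(M)\to1$ for every $M$ if and only if
$m\eps/d_n\to\infty$. In that case one sequence of regions works for all $M$.
\item[(ii)] If $m\eps/d_n\to0$, then $\Pi_n(M)\to0$ for every $M$. When
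$\lambda>0$, this remains true if Condition \ref{cond:class} is imposed on
all of $(0,\infty)$.
\end{enumerate}
\end{theo}

The last statement shows that, under the usual balance between bias and
variance, the rate does not come from leaving the centre of $F$ unrestricted.
Applying (i) with $\eps$ fixed, and with
$\eps=\max(\sqrt{d_n/m},1/k)$, gives the range of reliable prediction.

\begin{cor}
Under the same assumptions on $\gamma$, $k$ and $\ell$, there are $m$-regions
with $G_F(\cP)\to1-\alpha$ in probability, uniformly on every $\cF_n(M)$, if
and only if $d_n=o(m)$.
\end{cor}

We turn to exact constants. We say that $\Pi_n$ has \emph{local limit}
$\pi$ if $\liminf_n\Pi_n(M)$ and $\limsup_n\Pi_n(M)$ both tend to $\pi$ as
$M\to\infty$. Define
\[
\Lambda(\eps)=\artanh\frac\eps\alpha+\artanh\frac\eps\beta,
\]
and, for $\gamma<0$, put $c_1=1-\alpha^{1+\gamma}$, $c_2=\beta^{1+\gamma}$ and
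\[
\kappa_m=\max\Big\{\frac m{c_1}+\frac m{1-c_1},\
\frac m{c_2}+\frac{m-1}{1-c_2}\Big\}.
\]

\begin{theo}\label{theo:exact}
Assume \eqref{eq:k} with $\lambda=0$ and Condition \ref{cond:seq}, and let
$x\in(0,\infty)$. Then $\Pi_n$ has local limit $2\Phi(x)-1$ in each of the
following cases:
\begin{enumerate}
\item[(i)] $\gamma\ge0$ and $m\Lambda(\eps)/d_n\to x$;
\item[(ii)] $-1/2<\gamma<0$, $m$ is fixed, $d_n\to0$ and
$\kappa_m\eps/d_n\to x$.
\end{enumerate}
\end{theo}

The mechanism is visible for an exponential peak. Its coverage $c(z)$, as a
function of the threshold $z$, solves $c'=c-\ind_{\cP}$. It falls while the
threshold moves through the region and rises while it moves through a gap. So
it can stay near $\beta$ only by oscillating, and each oscillation uses one
interval. The optimal regions spend their intervals where the unknown
threshold is most likely to lie.

\begin{ex}\label{ex:one}
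Let $m=1$, $\lambda=0$ and $d_n\to0$. By Theorem \ref{theo:exact}, the
smallest tolerance that can be met with probability $2\Phi(x)-1$ is
asymptotically
\[
\alpha^{1+\gamma_-}(1-\alpha^{1+\gamma_-})\,x\,d_n .
\]
The equal-tailed ML interval needs
$\{(1-\alpha/2)^{1+\gamma_-}-(\alpha/2)^{1+\gamma_-}\}\,x\,d_n$. For
$\alpha=0.05$ this is $20$ times larger if $\gamma\ge0$. It is about $8$
times larger if $\gamma=-0.3$, roughly the value that Padoan and Rizzelli
(2023b) estimate for Milan temperatures. For $\gamma\ge0$ the optimum is
approached by
\[
\big[\widehat Q(p_1),\ \widehat Q((\alpha-a)p_1)\big],\qquad
p_1=p\exp\{\artanh(a/\alpha)-\artanh(a/\beta)\},
\]
with $a$ just below $\eps$. If $\alpha<1/2$, this interval starts slightly
below the estimated threshold.
\end{ex}

\subsection{Excesses}

Define $\Pi_n^{\rm e}(M)$ as $\Pi_n(M)$, with $G_F$ replaced by the law of
$X-Q(p)$ given $X>Q(p)$. The jump of the predictive density is now at a known
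point, and the end-points of the region can be used to cancel estimation
errors. Put
\[
\mu_n=\frac{\ell}{\sqrt k},\qquad \nu_n=\frac1{\ell\sqrt k},
\]
and let $r_{n,m}$ be the $(2m+1)$th largest of the numbers
$\mu_n^j\nu_n^i$, $i,j=0,1,\ldots$, counted with multiplicity.

\begin{theo}\label{theo:exc}
Let $\gamma>0$, $\rho<0$ and let $m$ and $M$ be fixed. Assume \eqref{eq:k},
Condition \ref{cond:seq} and $\ell=o(\sqrt k)$. Then
\[
\Pi_n^{\rm e}(M)\to\begin{cases}
1,&\text{if }\eps/\{r_{n,m}+\bar A(1/p)\}\to\infty,\\
0,&\text{if }\eps/\{r_{n,m}+\bar A(1/p)\}\to0.
\end{cases}
\]
\end{theo}

\begin{ex}
If $\ell=k^{o(1)}$, then for $m=1,\ldots,5$ and large $n$ the rates $r_{n,m}$
are
\[
\frac1{\ell\,k^{1/2}},\qquad\frac1k,\qquad\frac{\ell^3}{k^{3/2}},\qquad
\frac1{\ell\,k^{3/2}},\qquad\frac{\ell^4}{k^2}.
\]
In general $r_{n,m}=k^{-D/2+o(1)}$, where $D$ is the largest integer with
$D(D+1)/2\le2m$. In this range the optimal error of one interval decreases
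as one extrapolates further, although the error $\ell/\sqrt k$ in the fitted
scale increases. With $\bar A(v)=1/v$, $k\sim n^{2/3}$ and $p=1/n$, two
intervals give the rate $n^{-2/3}$ and four give $n^{-1}$. No fixed number of
intervals gives a faster rate.
\end{ex}

\section{Conclusion}\label{sec:concl}

Under our conditions, the coverage of a predictive region can be much more
accurate than Hellinger bounds suggest. For peaks, the unknown threshold
limits the error to the order $d_n/m$. For heavy-tailed excesses, a few
intervals remove several orders of estimation error.

The criterion is coverage alone, and regions with growing $m$ need not be
short. The exact constants are first order limits as $\ell\to\infty$, and we
have not assessed them in finite samples. We leave open the constants when
$\lambda>0$, the constants for $\gamma<0$ outside Theorem
\ref{theo:exact}(ii), and the rates for excesses when $\gamma\le0$ or
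$\rho=0$.

\appendix
\section{Supplementary material: proofs}

We write $u_p=\log(1/p)$, $\ell_+=u_p-u_n=\ell+o(1)$ and
$A_n=\bar A(e^{u_n})$, so that $\sqrt kA_n\to\lambda$. The constant $C$ may
change from line to line. Stochastic orders refer to an arbitrary sequence
$F_n\in\cF_n(M)$, and hence are uniform on the class.

\subsection{Proof of Proposition \ref{prop:approx}}

Choose $\zeta_0$ and $\eta\in(0,1/2)$ such that $g-\zeta_0\ge\eta-1/2$. First
let $\phi$ be smooth. Put $\Delta(y)=\phi(y)-gy$ and
$\phi_\tau(y)=gy+\tau\Delta(y)$ for $\tau\in[0,1]$. For $j=1,2$ define
\[
v_{j,\tau}(x)=e^{-y-j\phi_\tau(y)}\quad\text{at}\quad
x=\int_0^ye^{\phi_\tau},
\]
and $v_{j,\tau}(x)=0$ if there is no such $y$. For fixed $x$ this is
continuous in $\tau$, because $y\to\infty$ and $v_{j,\tau}\le Ce^{-2\eta y}$
as $x$ leaves the support. Where it is positive,
\[
\partial_\tau\log v_{j,\tau}(x)=-j\Delta(y)+\{1+j\phi_\tau'(y)\}
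\int_0^y\Delta(w)e^{\phi_\tau(w)-\phi_\tau(y)}\dd w ,
\]
which is at most $R(y)=C\zeta(1+y)^2e^{(1/2-\eta)y}$ in absolute value.
Integrating in $\tau$ gives
\[
\hell^2(v_{1,1},v_{1,0})\le\int_0^\infty R^2e^{-y}\dd y\le C\zeta^2,\qquad
\int|v_{2,1}-v_{2,0}|\le\sup_\tau\int_0^\infty Re^{-y-\phi_\tau}\dd y
\le C\zeta .
\]
Both bounds extend to Lipschitz $\phi$ by smoothing $\phi'$ and using Fatou's
lemma. It remains to note that $f=v_{1,1}$, $h_g=v_{1,0}$,
$-f'=(1+\phi')v_{2,1}$, $-h_g'=(1+g)v_{2,0}$ and $\int v_{2,1}\le C$. \qed

\subsection{The error in the estimated threshold}\label{sec:est}

We use the following known facts. For $\gamma>-1/2$ the GP model, parametrised
by log-scale and shape, is locally asymptotically normal with information
$\Sigma^{-1}$. Its ML estimator is asymptotically linear with the efficient
influence function (Smith, 1987; Drees et al., 2004; Dombry et al., 2023). By
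Le Cam's third lemma, the centred estimator has the same limit under shapes
$\gamma+O(k^{-1/2})$.

Write $X_{n-k,n}=T(Z)$, where $Z$ is the $(k+1)$th largest of $n$ standard
exponentials. Then $Z=\log(n/k)+\OP(k^{-1/2})$, so $Z>u_n$ with probability
tending to one. Given such a $Z$, the excesses divided by $e^{\psi(Z)}$ form
an ordered sample from a density within Hellinger distance $CA_n$ of
$h_{\gamma_F}$, by Proposition \ref{prop:approx}. Their median and upper
quartile are therefore within $\OP(k^{-1/2})$ of those of $h_{\gamma_F}$,
which gives the stated rate for Pickands' estimator. If $\lambda=0$, their
joint law is within $o(1)$ of that of a GP sample in total variation, which
gives \eqref{eq:ML}.

We work in a fitted coordinate $z(x)$. If $\gamma\ge0$, it is the inverse of
$z\mapsto\widehat Q(pe^{-z})$. It is defined where
$\widehat s(x)=\widehat\sigma+\hg(x-X_{n-k,n})$ is positive, and there
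$z'=1/\widehat s$. In this case we also put
$q(u)=\widehat s(T(u))/s(T(u))$. If $\gamma<0$, we take
$z(x)=\{x-\widehat Q(p)\}/\widehat s_p$. In both cases let $\theta=z(Q(p))$.

\begin{lem}\label{lem:theta}
\begin{enumerate}
\item[(a)] $\theta=\OP(d_n)$. If $\lambda=0$ and \eqref{eq:ML} holds, then
$\theta/d_n\stackrel d\to N(0,1)$.
\item[(b)] Let $\gamma\ge0$ and $Y=\log(k/\eps)$. Uniformly in $y\in[0,Y]$,
at $u=u_p+y$ we have $q=1+\oP(1)$ and, almost everywhere,
$|1-q|+|q'|\le(1+y)\,\OP(d_n/\ell)$.
\item[(c)] Let $\gamma<0$. Under $G_F$, $z(X)$ has density
$f(\cdot-\theta)$, where, with probability tending to one, $f$ is
nonincreasing on $(0,\infty)$ and vanishes outside $[0,2/|\hg|]$. Moreover
$f(0+)=1+\oP(1)$ and
$\hell(f,h_{\hg})+\int_0^\infty|f'-h_{\hg}'|=\oP(d_n)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\gamma\ge0$. Differentiation gives
\begin{equation}\label{eq:q}
(1-q)'=-\psi'(1-q)+(\psi'-\hg),\qquad q(Z)=e^{\xi_1},
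\end{equation}
where $\psi'-\hg=-\xi_2+O(A_n)$ uniformly on $(Z,\infty)$. If $q>0$ on
$[Z,u_p]$, then
\[
\theta=\int_Z^{u_p}\frac{\mathrm du}{q}-\ell
=\int_Z^{u_p}\frac{1-q}{q}\dd u+\OP(k^{-1/2}).
\]
If $\gamma>0$, then $\psi'\ge\gamma/2$ for large $n$, so \eqref{eq:q} gives
$|1-q|+|q'|=\OP(k^{-1/2})$ uniformly on $(Z,\infty)$. Integrating
\eqref{eq:q} over $[Z,u_p]$, with $\psi'=\gamma+O(k^{-1/2})$, then yields
\[
\theta=-(\ell/\gamma)\{\xi_2+\OP(A_n)+\oP(k^{-1/2})\}.
\]
If $\gamma=0$, then $\psi'=O(k^{-1/2})$ and $[Z,u_p+Y]$ has length
$\oP(\sqrt k)$. On this interval Gronwall's inequality gives
$|1-q(u)|\le(1+u-Z)\OP(k^{-1/2})=\oP(1)$. Hence
$q'=\xi_2+O(A_n)+\oP(k^{-1/2})$ there, and
\[
\theta=-(\ell^2/2)\{\xi_2+\OP(A_n)+\oP(k^{-1/2})\}.
\]
This proves (a) and (b) for $\gamma\ge0$.

Let $\gamma<0$. Then $\log\{s(Q(p))/\widehat s_p\}=\OP(\ell/\sqrt k)$, and
$\ell/\sqrt k=o(\min(1,d_n))$. Proposition \ref{prop:approx}, with $g=\hg$
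and $\phi(y)=\psi(u_p+y)-\log\widehat s_p$, gives the last claim in (c). The
others follow from $f=e^{-y-\phi(y)}$ at $\int_0^ye^\phi$. Finally,
\begin{align*}
\frac{Q(p)-\widehat Q(p)}{e^{\psi(Z)}}
&=\int_0^{u_p-Z}e^{\psi(Z+y)-\psi(Z)}\dd y-e^{\xi_1}\int_0^\ell e^{\hg y}\dd y\\
&=-\gamma^{-2}(\xi_2-\gamma\xi_1)+\OP(A_n)+\oP(k^{-1/2}),
\end{align*}
and $e^{\psi(Z)}/\widehat s_p=e^{-\gamma\ell}\{1+\oP(1)\}$. Since
$(-\gamma,1)\Sigma(-\gamma,1)^\top=(1+\gamma)^2(1+2\gamma)$, (a) follows.
\end{proof}

If $d_n\to0$, parts (b) and (c) show that the equal-tailed plug-in interval
has coverage error
$\{(1-\alpha/2)^{1+\gamma_-}-(\alpha/2)^{1+\gamma_-}\}\theta+\oP(d_n)$. This
is the expansion used in Example \ref{ex:one}.

\subsection{Theorems \ref{theo:rate} and \ref{theo:exact}: impossibility}
\label{sec:low}

\paragraph{Step 1: a submodel.}
For $\vartheta\in\mathbb R^2$ let $F_\vartheta$ have $T(u)=\int_0^ue^\psi$ with
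\begin{equation}\label{eq:family}
\psi(u)=\gamma u+k^{-1/2}\{\vartheta_1+\vartheta_2(u-u_n)\}\ind(u>u_n).
\end{equation}
It belongs to $\cF_n(M)$ if $|\vartheta_2|\le M$. These distributions agree
below $T(u_n)$. The number of observations above this point is ancillary and
equals $k\{1+\oP(1)\}$, and their excesses are GP. The family is thus locally
asymptotically normal with information $\Sigma^{-1}$.

Put $b=(-\gamma_-,1)^\top$ and $v=\Sigma b/(b^\top\Sigma b)^{1/2}$. Consider
$\vartheta=\tau v$ with $|\tau|\le L$, where $L\|v\|\le M$. This submodel has
unit information. Denote its shape, threshold and peak law by $\gamma_\tau$,
$t_\tau$ and $G_\tau$, and let $\bar G_\tau(x)=G_\tau((x,\infty))$.

At a point $x>t_\tau$ with $\bar G_\tau(x)=e^{-y}$, differentiating the GP
survival function gives $\partial_\tau\bar G_\tau(x)=e^{-y}B(y)$, where
\[
B(y)=\frac{v_1I_1(\ell_++y)+v_2I_2(\ell_++y)}{\sqrt k},\qquad
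I_1(w)=\int_0^we^{-\gamma_\tau r}\dd r,\qquad I_2(w)=\int_0^wI_1 .
\]
The derivative is zero below $t_\tau$ and beyond the right end-point, and
$e^{-y}B(y)\to0$ as $y\to\infty$. We claim that, uniformly in $|\tau|\le L$,
\begin{equation}\label{eq:L1}
d_n^{-1}\{B(y)-B'(y)\}e^{-y}\to(1+\gamma_-)e^{-(1+\gamma_-)y}
\quad\text{in }L^1(0,\infty).
\end{equation}
This follows by dominated convergence from the following facts.
\begin{itemize}
\item If $\gamma>0$, then $I_1$ and $I_1'$ are bounded,
$I_2(w)=w/\gamma_\tau+O(1)$ and $v_2=1+\gamma$.
\item If $\gamma=0$, then $I_1'$, $I_1$, $I_2$ equal $1$, $w$, $w^2/2$ up to
factors $e^{O(w/\sqrt k)}$, and $v_2=1$.
\item If $\gamma<0$, then
$v_1I_1+v_2I_2=\gamma_\tau^{-2}(v_2-\gamma_\tau v_1)e^{-\gamma_\tau w}$ plus an
affine function with bounded coefficients. Also
$v_2-\gamma v_1=(1+\gamma)\sqrt{1+2\gamma}$ and
$e^{-\gamma_\tau\ell_+}\sim e^{-\gamma\ell}$.
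\end{itemize}
Integrating \eqref{eq:L1} gives $B(0)\sim d_n$. Since
$\partial_\tau t_\tau=s(t_\tau)B(0)$, the threshold $t_\tau$ is strictly
increasing in $\tau$ for large $n$.

\paragraph{Step 2: a differential equation for the coverage.}
Let $\cP$ be a nonrandom union of at most $m$ intervals. Put
$S_\tau=\{y>0:T(u_p+y)\in\cP\}$, with $T$ that of $F_{\tau v}$, and
\[
\cC(\tau)=G_\tau(\cP)=\int_{S_\tau}e^{-y}\dd y,\qquad
\cC^*(\tau)=\int_{S_\tau}(1+\gamma_-)e^{-(1+\gamma_-)y}\dd y .
\]
The function $\cC$ is an alternating sum of values of $\bar G_\tau$ at the
end-points of $\cP$. It is therefore Lipschitz, and almost everywhere
\begin{equation}\label{eq:ode}
\cC'(\tau)=\int_{S_\tau}(B-B')e^{-y}\dd y-B(0)\ind_\cP(t_\tau)
=d_n\{\cC^*(\tau)-\ind_\cP(t_\tau)+o(1)\}.
\end{equation}
By \eqref{eq:L1}, the remainder is uniform in $\tau$, $\cP$ and $m$.
Comparing the two densities gives $\cC^*\ge(1+\gamma_-)\cC$ and
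$1-\cC^*\ge(1+\gamma_-)(1-\cC)$.

Let $D(\cP)=\{\tau\in[-L,L]:|\cC(\tau)-\beta|\le\eps\}$. Consider an interval
of values of $\tau$ on which $t_\tau$ stays in one component of the
complement of $\cP$, which we call a gap. By \eqref{eq:ode}, $\cC$ clipped to
$[\beta-\eps,\beta+\eps]$ is nondecreasing there. Its logarithm increases by
at most $2\artanh(\eps/\beta)$ in total, and on $D(\cP)$ it increases at rate
at least $(1+\gamma_--o(1))d_n$. When $t_\tau$ stays in one component of
$\cP$, the same argument applies to $1-\cC$, with $\alpha$ in place of
$\beta$. There are at most $m$ components. At most $m$ gaps contribute,
because $\cC=0$ when $t_\tau$ lies above all of $\cP$. Hence the Lebesgue
measure of $D(\cP)$ satisfies, uniformly in $\cP$,
\begin{equation}\label{eq:size}
|D(\cP)|\le\{1+o(1)\}\frac{2m\Lambda(\eps)}{(1+\gamma_-)d_n}.
\end{equation}

In the setting of Theorem \ref{theo:exact}(ii) this can be refined. There
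$\eps\to0$, and $\bar G_\tau(x)$ varies by $O(d_n)=o(1)$ over $|\tau|\le L$,
uniformly in $x$. The functions $\cC$ and $\cC^*$ are alternating sums of at
most $2m$ values of $\bar G_\tau$ and $\bar G_\tau^{1+\gamma}$, so they too
vary by $o(1)$. The Neyman--Pearson lemma gives
$1-(1-\cC)^{1+\gamma}\le\cC^*\le\cC^{1+\gamma}$. If $D(\cP)$ is not empty, it
follows that $\cC=\beta+o(1)$ and $\cC^*=c+o(1)$ for some $c\in[c_1,c_2]$. By
\eqref{eq:ode}, up to a factor $1+o(1)$, a gap contributes at most
$2\eps/(cd_n)$ to $|D(\cP)|$ and a component at most $2\eps/\{(1-c)d_n\}$.

If $m$ components meet $[t_{-L},t_L]$, then $S_L$ is an interval starting at
zero, and we may take $c=c_1$. Otherwise at most $m-1$ components and $m$ gaps
contribute, and $m/c+(m-1)/(1-c)\le\kappa_m$ by convexity in $c$. In both
cases
\begin{equation}\label{eq:size2}
|D(\cP)|\le\{1+o(1)\}\,2\kappa_m\eps/d_n .
\end{equation}

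\paragraph{Step 3: reduction to a confidence set.}
Now let $\cP$ depend on the data. It meets the tolerance under $F_{\tau v}$
exactly when $\tau\in D(\cP)$. Suppose that $|D(\cP)|\le2x+o(1)$ for all
samples. The log-likelihood ratio is $\tau N_n-\tau^2/2+\oP(1)$, where $N_n$
is asymptotically $N(\tau,1)$ under $\tau$. For $K>0$, contiguity gives
\[
\Prob_\tau(\tau\in D(\cP))\le
\mathbb E_0\big[\ind(\tau\in D(\cP),\,|N_n|\le L+K)\,
e^{\tau N_n-\tau^2/2}\big]+2\Phi(-K)+o(1).
\]
Among sets of given measure, a centred interval has the largest normal
probability. Thus
\[
\int_{D(\cP)}e^{\tau N_n-\tau^2/2}\dd\tau\le
\frac{2\Phi(x)-1+o(1)}{\Phi'(N_n)}.
\]
Also $\mathbb E_0[\ind(|N_n|\le L+K)/\Phi'(N_n)]\to2(L+K)$. Averaging over
$\tau\in[-L,L]$, we obtain
\begin{equation}\label{eq:LAN}
\limsup_n\Pi_n(M)\le(1+K/L)\{2\Phi(x)-1\}+2\Phi(-K).
\end{equation}

Take $K=\sqrt L$ and let $L,M\to\infty$. With \eqref{eq:size} and
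\eqref{eq:size2}, this proves the upper bounds on $\Pi_n$ in Theorem
\ref{theo:exact}. Since $\Lambda(\eps)\asymp\eps$, the same argument along a
subsequence on which $m\eps/d_n$ is bounded proves necessity in Theorem
\ref{theo:rate}(i). Taking $x=0$, $L$ fixed and $K\to\infty$ proves the first
claim of Theorem \ref{theo:rate}(ii).

For the second claim, take instead $v=(0,v_2)^\top$, with $v_2>0$ chosen to
give unit information. Then \eqref{eq:L1} and \eqref{eq:size} hold with $d_n$
multiplied by a positive constant. If $Lv_2\le\min(M,\lambda/2)$, then $\psi$
is Lipschitz on $(0,\infty)$ and, for large $n$,
$|\psi'-\gamma_\tau|\le A_n\le\bar A(e^u)$ for $u<u_n$. So \eqref{eq:LAN}
with $x=0$ applies to the smaller class. \qed

\subsection{Theorems \ref{theo:rate} and \ref{theo:exact}: construction}

We construct a set $S$ in the fitted coordinate and put $\cP=z^{-1}(S)$. In
all the cases to be treated, $m\eps/d_n$ is bounded away from zero. Fix
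$\eta\in(0,1)$ and put $a=(1-\eta)\eps$.

\paragraph{The case $\gamma\ge0$.}
Let $J=\lfloor m/\sqrt\ell\rfloor$ and $W=(m-J)\Lambda(a)$. Define amplitudes
\[
a_0=\cdots=a_{m-J}=a,\qquad a_{m+1-j}=\alpha\beta/j\quad(j=1,\ldots,J).
\]
They stay below $\min(\alpha,\beta)$ by a fixed margin. We build
$S\subset(-W,\infty)$ together with a continuous solution of $c'=c-\ind_S$,
starting from $c(-W)=\beta-a$. For $i=1,\ldots,m$, leave a gap until $c$ has
risen to $\beta+a_i$, and then place an interval of $S$ until $c$ has fallen
to $\beta-a_i$. Call this the $i$th cycle. Prolong the last interval until
$c=0$, after which $c$ remains zero. The $i$th cycle has length
\[
2\Lambda(a_i)+\log(\beta-a_i)-\log(\beta-a_{i-1}).
\]
The first $m-J$ cycles therefore fill $[-W,W]$, and $|c-\beta|\le a$ there.
The logarithms telescope and $\Lambda(\alpha\beta/j)\ge1/j$. So the cycle with
amplitude $\alpha\beta/j$ starts beyond $W+2\log\{(J+1)/(j+1)\}-C$. On this
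cycle $|c-\beta|\le a+\alpha\beta/j$, and after the last cycle
$|c-\beta|\le1$. Consequently, also when $J=0$,
\begin{equation}\label{eq:env}
|c(z)-\beta|\le a+\frac{C}{J+1}\,e^{(z-W)/2},\qquad z\ge-W.
\end{equation}

For $y\in[0,Y]$ put $\varphi(y)=z(T(u_p+y))$ and $V(y)=c(\varphi(y))-\beta$,
and evaluate $q$ at $u_p+y$. Then $\varphi(0)=\theta$ and $\varphi'=1/q$, so
$\ind_S(\varphi)-\beta=V-qV'$ almost everywhere. Integration by parts gives
\begin{align*}
G_F(\cP)-\beta&=\int_0^Y(V-qV')e^{-y}\dd y+O(e^{-Y})\\
&=q(u_p)V(0)+\int_0^YV(1-q+q')e^{-y}\dd y+\OP(\eps/k).
\end{align*}
By Lemma \ref{lem:theta}(b), $\varphi(y)\le\theta+3y/2$ on $[0,Y]$ with
probability tending to one. If also $|\theta|\le W$, then $|V(0)|\le a$, and
\eqref{eq:env} gives $|V(y)|\le a+Ce^{3y/4}/(J+1)$. On this event,
\[
|G_F(\cP)-\beta|\le a+\OP(d_n/\ell)\Big(a+\frac1{J+1}\Big)+\OP(\eps/k)
=a+\oP(\eps),
\]
because $d_n/\ell\to0$ and
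$d_n/\{\ell(J+1)\}\le d_n/(m\sqrt\ell)=o(\eps)$. The tolerance is thus met
with probability at least $\Prob(|\theta|\le W)-o(1)$. By Lemma
\ref{lem:theta}(a), this tends to one if $m\eps/d_n\to\infty$. In Theorem
\ref{theo:exact}(i), its lower limit approaches $2\Phi(x)-1$ as
$\eta\downarrow0$.

\paragraph{The case $\gamma<0$ with $m\eps/d_n\to\infty$.}
Let $f$ be as in Lemma \ref{lem:theta}(c) and put
$\Delta=f(\cdot-\theta)-h_{\hg}$. Then
$\int|\Delta|\le2|\theta|+\oP(d_n)=\OP(d_n)$, so a plug-in interval suffices
when $m\le2$.

Otherwise choose $W$ with $d_n=o(W)$ and $W=o(m\eps)$. Cut each of $[-W,0]$,
$[0,W]$ and $[W,W+2/|\hg|]$ into $m'=\lfloor m/3\rfloor$ equal cells. The
function $h_{\hg}$ is monotone inside each cell. By sliding a subinterval
across the cell, we find one that carries the fraction $\beta$ of both its
length and its $h_{\hg}$-mass. Let $S$ be the union of these subintervals.

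If $|\theta|<W$, the coverage error is $\int(\ind_S-\beta)\Delta$, and the
cells cover the support of $\Delta$. Each cell contributes at most its length
times the variation of $\Delta$ on it. The total variation of $\Delta$ is at
most $2f(0+)+2$. For $\hg>-1/2$ the function $|h_{\hg}'|$ is nonincreasing on
$(0,\infty)$, so
\[
\int_W^\infty|\Delta'|\le\int_0^\infty|f'-h_{\hg}'|+(1+\hg)|\theta|=\OP(d_n).
\]
The error is therefore $\OP((W+d_n)/m')=\oP(\eps)$. This completes the proof
of Theorem \ref{theo:rate}.

\paragraph{The case of Theorem \ref{theo:exact}(ii).}
By Lemma \ref{lem:theta}(c), the coverage equals $c(\theta)+\oP(d_n)$, where
now $c(w)=\int_Sh_{\hg}(z-w)\dd z$. Almost everywhere,
\[
c'(w)=\int_{S\cap(w,\infty)}|h_{\hg}'(z-w)|\dd z-\ind_S(w).
\]
Put $W=a\kappa_m$. Suppose that the first term attains the maximum in
$\kappa_m$. Starting with a gap, fill $[-W,W]$ with $m$ gaps of length
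$2a/c_1$ alternating with $m$ intervals of length $2a/(1-c_1)$. Then prolong
the last interval until $c(-W)=\beta-a$. If instead the second term attains
the maximum, use $m$ gaps of length $2a/c_2$ and $m-1$ intervals of length
$2a/(1-c_2)$. Then add an upper half-line chosen so that $c(-W)=\beta-a$.

Since $W\to0$, the remaining end-point converges in probability to the
$\beta$-quantile of $H_\gamma$ in the first design, and to its
$\alpha$-quantile in the second. As $h_\gamma=(1-H_\gamma)^{1+\gamma}$, design
$i$ has $c'=c_i-\ind_S+\oP(1)$ uniformly on $[-W,W]$. Hence
$|c-\beta|\le a+\oP(\eps)$ there. The tolerance is met with probability at
least $\Prob(|\theta|\le W)-o(1)\to2\Phi((1-\eta)x)-1$, and we let
$\eta\downarrow0$. Replacing $\gamma$ by $\hg$ in $c_1$ and $c_2$ does not
affect the argument. \qed

\subsection{Proof of Theorem \ref{theo:exc}}

Order the pairs $(j,i)$ by decreasing $\mu_n^j\nu_n^i$. Passing to
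subsequences, we may assume that the first $2m+1$ pairs and their order do not
depend on $n$. For $N\le2m+1$ let $\cI_N$ consist of the first $N$ pairs.
Since $\nu_n<\mu_n<1$, this set is closed under lowering either index and
under $(j,i)\mapsto(j+1,i-1)$. Its elements satisfy $i+j\le2m$, and
$r_{n,m}\ge\mu_n^{2m}$.

For $(g,\tau)$ near $(\gamma,0)$ define
\[
f_{\mu,\nu}^{g,\tau}(x)=e^{-\mu}h_{g+\tau\mu+\nu}(e^{-\mu}x),\qquad
\phi_{ji}^{g,\tau}=\frac{\partial_\mu^j\partial_\nu^i
f_{\mu,\nu}^{g,\tau}}{j!\,i!}\Big|_{\mu=\nu=0}.
\]
As $\gamma>0$, each parameter derivative of $f_{\mu,\nu}^{g,\tau}$ is locally
dominated by an integrable function of $x$. So, uniformly over measurable
$S\subset(0,\infty)$,
\begin{equation}\label{eq:taylor}
\int_Sf_{\mu,\nu}^{g,\tau}-\beta=\sum_{i+j\le2m}\mu^j\nu^i
\int(\ind_S-\beta)\phi_{ji}^{g,\tau}+O\big((|\mu|+|\nu|)^{2m+1}\big).
\end{equation}

\paragraph{Step 1: a Chebyshev system.}
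Write $\phi_1,\ldots,\phi_{2m+1}$ for the functions $\phi_{ji}^{\gamma,0}$ in
the chosen order. We claim that a nontrivial combination of
$\phi_1,\ldots,\phi_N$ has at most $N-1$ zeros in $(0,\infty)$.

Put $\omega=1/(\gamma+\nu)$ and $b=-\log\omega-\mu$. Then
$f_{\mu,\nu}^{\gamma,0}=\omega e^bU^{1+\omega}$, where $U=(1+e^bx)^{-1}$. We
have $\partial_\mu=-\partial_b$ and
$\partial_\nu=\omega\partial_b-\omega^2\partial_\omega$. By the closure
properties of $\cI_N$, the functions $\phi_1,\ldots,\phi_N$ span the same
space as the derivatives $\partial_b^j\partial_\omega^if$ with
$(j,i)\in\cI_N$. Since $\partial_bU=U^2-U$, such a derivative equals $f$
times
\[
(\omega+1)\cdots(\omega+j)\,U^j(\log U)^i
\]
plus $f$ times a combination of the other terms $U^{j'}(\log U)^{i'}$ with
$j'\le j$ and $i'\le i$. The span is therefore $h_\gamma$ times the span of
$y^ie^{-jy}$, $(j,i)\in\cI_N$, where $y=\log(1+\gamma x)$. A nonzero sum
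$\sum_jP_j(y)e^{-jy}$ with real polynomials $P_j$ has fewer than
$\sum_j(1+\deg P_j)$ real zeros (P\'olya and Szeg\H o, 1976, Part V, Problem
75). This proves the claim.

Thus $\mathcal D_N(x_1,\ldots,x_N)=\det(\phi_l(x_{l'}))_{l,l'\le N}$ has a
constant nonzero sign on $0<x_1<\cdots<x_N$. The function
$\mathcal D_{r+1}(x_1,\ldots,x_r,\cdot)$ is a combination of
$\phi_1,\ldots,\phi_{r+1}$ that changes sign exactly at $x_1,\ldots,x_r$. It
follows that
\begin{equation}\label{eq:sign}
\int(\ind_S-\beta)\phi_l=0\ \text{ for all }l\le N\quad\Longrightarrow\quad
\ind_S-\beta\text{ has at least $N$ sign changes.}
\end{equation}

\paragraph{Step 2: the upper bound on the error.}
Let $N=2m$. Maximise $\pm\int\chi\phi_{N+1}$ over $0\le\chi\le1$, subject to
$\int(\chi-\beta)\phi_l=0$ for $l\le N$. The constraint vector is interior,
since $0<\beta<1$ and the $\phi_l$ are linearly independent. By the
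generalised Neyman--Pearson lemma (Lehmann and Romano, 2005, Theorem 3.6.1),
a maximiser exists and is the indicator of a set
\[
S=\Big\{\pm\Big(\phi_{N+1}-\sum_{l\le N}b_l\phi_l\Big)>0\Big\}.
\]
By Step 1 and \eqref{eq:sign}, $\ind_S-\beta$ changes sign at exactly $N$
points $x_1<\cdots<x_N$. The function in parentheses then equals
$\mathcal D_{N+1}(x_1,\ldots,x_N,\cdot)/\mathcal D_N(x_1,\ldots,x_N)$, whose
sign beyond $x_N$ does not depend on these points. For one choice of $\pm$,
the set $S$ is therefore a union of $m$ bounded intervals.

The Jacobian of the constraints with respect to the end-points is
$\pm\mathcal D_N\ne0$. By the implicit function theorem, for $(g,\tau)$ near
$(\gamma,0)$ there is a union $S(g,\tau)$ of $m$ intervals, with continuous
end-points, such that
$\int(\ind_{S(g,\tau)}-\beta)\phi_{ji}^{g,\tau}=0$ for all
$(j,i)\in\cI_{2m}$. Take $\cP=\widehat s_p\,S(\hg,1/\ell)$.

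By Proposition \ref{prop:approx}, the excess divided by $\widehat s_p$ has a
density within Hellinger distance $C\bar A(1/p)$ of
$f_{\mu,\nu}^{\hg,1/\ell}$, where
\[
\mu=\psi(u_p)-\log\widehat s_p,\qquad \nu=-\xi_2-\mu/\ell .
\]
Since $\rho<0$, Karamata's theorem gives
$\int_{u_n}^\infty\bar A(e^u)\dd u=O(k^{-1/2})$. Hence
$\mu=-\ell\xi_2+\OP(k^{-1/2})$, so that $\mu=\OP(\mu_n)$ and
$\nu=\OP(\nu_n)$. By \eqref{eq:taylor}, the coverage error is
$\OP(r_{n,m}+\bar A(1/p))$. This proves the first claim.

\paragraph{Step 3: the lower bound on the error.}
Along subsequences, either $\eps=o(r_{n,m})$ or $\eps=o(\bar A(1/p))$. In
each case we find distributions in $\cF_n(M)$, indexed by $w$ in a unit cube,
with two properties:
\begin{enumerate}
\item[(a)] they are uniformly within squared Hellinger distance $o(1/n)$ of
the distribution $F_0$ in \eqref{eq:family};
\item[(b)] uniformly over nonrandom unions of at most $m$ intervals, the set
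of $w$ for which the tolerance is met has volume $o(1)$.
\end{enumerate}
By (a), the sampling law may be replaced by that under $F_0$ at a cost $o(1)$.
Averaging over $w$ and using (b) then gives $\Pi_n^{\rm e}(M)\to0$.

We use two compactness facts. First, the unions of at most $m$ intervals form
a compact set $\mathcal S$ in $L^1(H_\gamma)$. Second, uniformly over
polynomials $P$ of bounded degree with a coefficient of modulus at least one,
the volume of $\{|P|\le\delta\}$ in the cube tends to zero with $\delta$.
Below, regions are divided by $e^{\gamma u_p}$, the scale at $Q(p)$ under
$F_0$.

Suppose $\eps=o(r_{n,m})$, and choose $\eta_n\to0$ with
$\eps=o(\eta_n^{2m}r_{n,m})$. Under $F_\vartheta$ the rescaled excess has
density $f_{\mu,\nu}^{\gamma,1/\ell_+}$, with
\[
\mu=(\vartheta_1+\vartheta_2\ell_+)/\sqrt k,\qquad
\nu=-\vartheta_1/(\ell_+\sqrt k).
\]
For $w\in[0,1]^2$ choose $\vartheta$ such that
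$(\mu,\nu)=\eta_n(\mu_nw_1,\nu_nw_2)$. Then $\vartheta=O(\eta_n)$, and
Proposition \ref{prop:approx} bounds the squared distance in (a) by
$Ce^{-u_n}\eta_n^2/k=o(1/n)$.

For $S\in\mathcal S$, the function $\ind_S-\beta$ has at most $2m$ sign
changes. By \eqref{eq:sign} and compactness there is $c>0$ such that, for
large $n$,
\[
\max_{(j,i)\in\cI_{2m+1}}
\Big|\int(\ind_S-\beta)\phi_{ji}^{\gamma,1/\ell_+}\Big|\ge c
\qquad\text{for all }S\in\mathcal S.
\]
By \eqref{eq:taylor}, the coverage error is a polynomial in $w$ with a
coefficient of modulus at least $c\eta_n^{2m}r_{n,m}$, plus a remainder
$o(\eta_n^{2m}r_{n,m})$. This gives (b).

Suppose finally that $\eps=o(\bar A(1/p))$, and choose $\delta_n$ with
$\eps=o(\delta_n)$ and $\delta_n=o(\bar A(1/p))$. If $\int_Sh_\gamma=\beta$,
then $\ind_S$ is not constant. So there is a smooth $\chi$ with compact
support in $(0,\infty)$ such that $\int\chi h_\gamma=0$ and
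$\int_S\chi h_\gamma\ne0$. By compactness there are finitely many such
functions $\chi_l$ and $c>0$ with
\[
\Big|\int_Sh_\gamma-\beta\Big|+\max_l\Big|\int_S\chi_lh_\gamma\Big|\ge c
\qquad\text{for all }S\in\mathcal S .
\]
Modify $F_0$ above $Q(p)$ so that the rescaled excess has density
$h_\gamma(1+\delta_n\sum_lw_l\chi_l)$. At $x=T(u)$ we have
$\psi'(u)=-1-(1-F)F''/(F')^2$. So $\psi'$ changes by $O(\delta_n)$ on
$[u_p,u_p+C]$ and nowhere else. By regular variation of $\bar A$, the new
distributions belong to $\cF_n(M)$ for large $n$. Their squared Hellinger
distance from $F_0$ is $O(p\delta_n^2)=o(1/n)$, which is (a). The coverage
error is affine in $w$, with a coefficient of modulus at least
$c\delta_n/2$, which gives (b). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

de Haan, L. and A. Ferreira (2006). \emph{Extreme Value Theory: An
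Introduction}. Springer.

Dombry, C., S. A. Padoan and S. Rizzelli (2023). Asymptotic theory for
Bayesian inference and prediction: from the ordinary to a conditional
Peaks-Over-Threshold method. arXiv:2310.06720.

Drees, H. (1998). Optimal rates of convergence for estimates of the extreme
value index. \emph{Ann.\ Statist.} 26, 434--448.

Drees, H. (2001). Minimax risk bounds in extreme value theory.
\emph{Ann.\ Statist.} 29, 266--294.

Drees, H., A. Ferreira and L. de Haan (2004). On maximum likelihood
estimation of the extreme value index. \emph{Ann.\ Appl.\ Probab.} 14,
1179--1201.

Hall, P., L. Peng and N. Tajvidi (2002). Effect of extrapolation on coverage
accuracy of prediction intervals computed from Pareto-type data.
\emph{Ann.\ Statist.} 30, 875--895.

Hall, P. and A. H. Welsh (1984). Best attainable rates of convergence for
estimates of parameters of regular variation. \emph{Ann.\ Statist.} 12,
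1079--1084.

Krein, M. G. and A. A. Nudel'man (1977). \emph{The Markov Moment Problem and
Extremal Problems}. American Mathematical Society.

Lehmann, E. L. and J. P. Romano (2005). \emph{Testing Statistical
Hypotheses}, 3rd ed. Springer.

Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy
tails. \emph{Bernoulli} 20, 979--989.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a
minimax theory. arXiv:2611.11909.

Padoan, S. A. and S. Rizzelli (2023a). Strong convergence of peaks over a
threshold. arXiv:2301.02171.

Padoan, S. A. and S. Rizzelli (2023b). Statistical prediction of peaks over a
threshold. arXiv:2311.11852.

Padoan, S. A. and S. Rizzelli (2025). Statistical prediction of peaks over a
threshold. arXiv:2504.04602.

Pickands, J. (1975). Statistical inference using extreme order statistics.
\emph{Ann.\ Statist.} 3, 119--131.

P\'olya, G. and G. Szeg\H o (1976). \emph{Problems and Theorems in Analysis
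II}. Springer.

Pratt, J. W. (1961). Length of confidence intervals. \emph{J.\ Amer.\
Statist.\ Assoc.} 56, 549--567.

Smith, R. L. (1987). Estimating tails of probability distributions.
\emph{Ann.\ Statist.} 15, 1174--1207.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance
limits. \emph{Ann.\ Math.\ Statist.} 12, 91--96.

\endgroup
\end{document}
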